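# Model Collapse under the Best Learner: Minimax Gaussian Laws in Both KL Directions

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gaussian refitted by maximum likelihood on its own samples loses accuracy at least linearly in the number of generations. We determine how much of this loss is forced. A learner sees only $n$ samples from its predecessor, may output any distribution, and is scored on the worst of $T$ generations. The dimension $d$ is fixed and $\rho=(\log T)/n$. As $n,T\to\infty$, the minimax forward KL is $(1+o(1))\rho$, whether or not the covariance is known. The reverse KL has three different laws. For $n$ large enough in terms of $d$ and $\rho\ge3$, it is $\Theta(1)$ for known covariance, $\Theta(\rho)$ for unrestricted covariance in dimension $d\ge2$, and
$$d\log\rho-(d-1)\log\log\rho+O(1)$$
for unknown diagonal covariance. The last law is attained by a code built from low-discrepancy nets. If real data is mixed in at a fraction tending to zero, with $n$ fixed, exactly one of these six problems admits bounded worst-case risk: the reverse KL with known covariance.

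## 1 Introduction

Generative models trained on the output of earlier models degrade (Shumailov et al., 2024). In the Gaussian case, the behaviour of the standard estimators is well understood. Suresh et al. (2024) bounded the rate at which the fitted variance vanishes. Anonymous (2027) computed both KL divergences exactly for recursive maximum likelihood. With known variance, each equals $td/(2n)$ at generation $t$. With unknown diagonal covariance the leading rate doubles. The reverse KL then stays linear, while the forward KL acquires a quadratic cliff and eventually grows exponentially. That paper also shows that debiasing halves the cliff, and that decaying mixing schedules fail for the sample mean.

Those results concern particular estimators. *Do the cliff, the price of unknown variance and the direction asymmetry survive when the learner is chosen optimally?*

The cliff and the linear term both disappear. In the forward direction, unknown variance costs nothing to leading order. The asymmetry, however, holds for the best learners: at long horizons with diagonal covariance, the optimal forward KL is exponentially larger than the optimal reverse KL. It is in the reverse direction that unknown variance has a price, and the price is an unbounded factor.

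The guarantees against collapse that we know of accumulate data (Gerstgrasser et al., 2024; Barzilai & Shamir, 2025; Turgeman & Tirer, 2026), enlarge the sample (Xu et al., 2025), or add real data. The closest minimax results are those of Kanabar & Gastpar (2025), who optimize one stage of a discrete problem with the earlier estimators held fixed. Kanabar & Gastpar (2026) use watermarks and restricted supports to help later stages recognize real samples. We optimize the whole sequence of learners, and use related devices to transmit the parameters themselves.

Two ideas come from information theory. Long chains of relays with bounded block length are governed by zero-error communication (Niesen et al., 2007). Power-constrained Gaussian relays lose information at a logarithmic rate (Polyanskiy & Wu, 2016). The second result anticipates the order $\log T$ for unit-variance Gaussian outputs. It does not cover learners that choose their own sampling distribution, and such learners can stop the reverse KL from growing at all.

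**Contributions.** Dimension is fixed throughout.

1. **The forward-KL law** (Theorem 1). The minimax risk is $(1+o(1))(\log T)/n$ as $n,T\to\infty$, for known, diagonal and unrestricted covariance alike.
2. **Three reverse-KL laws** (Theorems 2 and 3). At fixed, sufficiently large $n$, the minimax risk has order $1$, $\log\log T$ and $\log T$ in these three classes (the last for $d\ge2$). The diagonal law, our main result, is determined up to an additive constant.
3. **Decaying mixing, for every learner** (Corollary 1). At fixed $n$, a vanishing real-data fraction forces unbounded worst-case risk in five of the six problems, and does not in the sixth.

## 2 Problem Formulation

A *model* is any Borel probability measure on $\mathbb R^d$.

**Definition 1 (Recursive training with a general learner).** A *learner* is a sequence of measurable, possibly randomized, maps $A_t$ from $(\mathbb R^d)^n$ to models. Starting from the true law $P_0$, draw a corpus $X^{(t)}\sim P_t^{\,n}$ and set $P_{t+1}=A_t(X^{(t)})$. The maps may depend on $n$ and $T$. They use fresh randomness and have no access to earlier corpora or models.

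Let $\mathcal G_{\rm known}\subset\mathcal G_{\rm diag}\subseteq\mathcal G_{\rm full}$ be the nondegenerate Gaussians with arbitrary mean and with identity, diagonal and arbitrary covariance. Write $D$ for KL divergence.

**Definition 2 (Minimax collapse).** For $T\ge2$,
$$\mathrm{Fwd}(\mathcal G)=\inf_{A}\sup_{P_0\in\mathcal G}\max_{1\le t\le T}\mathbb E\,D(P_0\|P_t),\qquad \mathrm{Rev}(\mathcal G)=\inf_{A}\sup_{P_0\in\mathcal G}\max_{1\le t\le T}\mathbb E\,D(P_t\|P_0).$$

Every generation has to be scored. Otherwise a learner could store the first corpus in a point mass and unpack it at the end.

We write $\rho=(\log T)/n$. The positive constants $c,C,n_0,T_0$, and those implied by $O$, $\Theta$ and $\asymp$, depend only on $d$. Constants $C_\varepsilon$ depend only on $\varepsilon$.

## 3 Minimax Collapse Theory

### 3.1 Forward KL: One Logarithmic Law

**Theorem 1 (Forward-KL law).** *For $n\ge d+3$, $T\ge2$ and $\varepsilon>0$,*
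$$\frac{\log T-C_\varepsilon}{(1+\varepsilon)n+C_\varepsilon}\le\mathrm{Fwd}(\mathcal G_{\rm known})\le\mathrm{Fwd}(\mathcal G_{\rm full})\le\frac{\log T+C}{n}.$$
*The lower bound holds for every $n\ge1$. In particular, all three forward risks are $(1+o(1))\rho$ as $n,T\to\infty$ at any relative rate.*

*Proof sketch.* The learner places mass $1-e^{-\rho}$ on an atom that encodes its parameters. A corpus misses the atom with probability $1/T$, so refitting is needed about once. Conversely, a martingale argument finds two models that fit nearly the same Gaussian, yet whose corpora overlap by only about $1/T$. Forward risk $R$ forces an overlap of about $e^{-nR}$. Full proof in Appendix A.2. □

### 3.2 Reverse KL: Known and Unrestricted Covariance

**Theorem 2 (The two extremes).** *For $n\ge n_0$ and $T\ge T_0$:*

1. *$\mathrm{Rev}(\mathcal G_{\rm known})\asymp\min(\rho,1)$. One learner has risk at most $3d$ at every generation, for every $n$.*
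2. *$\mathrm{Rev}(\mathcal G_{\rm full})\le C\rho$.*
3. *If $d\ge2$, then $\mathrm{Rev}(\mathcal G_{\rm full})\ge c\rho$.*

*Proof sketch.* With known covariance, output the uniform law on the lattice cube containing the first sample. This model reproduces itself exactly. Part 2 rounds to a separated set of Gaussians. Part 3 uses thin Gaussians along many lines. Their models need nearly disjoint supports, and the plane has too little room for them. Full proof in Appendix A.3. □

In this range of $n$ and $T$, all six risks therefore have order $\rho$ when $\rho\le3$. They separate at longer horizons.

### 3.3 Unknown Variance: The Iterated Logarithm

**Theorem 3 (Reverse-KL law for diagonal covariance).** *For $n\ge4$ and $\rho\ge3$,*
$$\big|\,\mathrm{Rev}(\mathcal G_{\rm diag})-d\log\rho+(d-1)\log\log\rho\,\big|\le C.$$
*The lower bound holds for every $n\ge1$.*

*Proof sketch.* At error probability $1/T$, the spread of a corpus reveals each log-scale only to within about $\rho$. This leaves $\rho^d$ confusable scale vectors. They can be told apart by giving their models disjoint supports, at a cost of $d\log\rho$.

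The learner can do slightly better, because one small cell can serve Gaussians of $(\log\rho)^{d-1}$ different aspect ratios. For this the cells must meet every box of a given volume and admissible shape, which is the defining property of a digital net.

For the converse, we show that any learner partitions space into territories, each of which nearly determines the expected mean and log-scale of a later model. A volume count shows that a territory serves only $O((\log\rho)^{d-1})$ shapes efficiently. Full proofs in Appendices A.4 and A.5. □

**Remark 1 (The source of the asymmetry).** Finite reverse KL allows a model to vanish on large sets, so two models can be distinguished without error. Finite forward KL forbids this. With unknown variance, infinitely many scales compete for the same space, so disjoint supports slow the divergence but cannot stop it.

## 4 Decaying Mixing for Arbitrary Learners

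In *mixed* training, each point of $X^{(t)}$ is independently replaced, with probability $\alpha_t$, by a fresh draw from $P_0$.

**Corollary 1 (Five failures and one exception).** *Fix $n\ge1$ and let $\alpha_t\to0$. For every learner, the supremum of the risk over $t$ and $P_0$ is infinite for the forward KL on all three classes, and for the reverse KL on $\mathcal G_{\rm diag}$ and $\mathcal G_{\rm full}$. For the reverse KL on $\mathcal G_{\rm known}$, one learner keeps it at most $3d$ under every schedule.*

*Proof.* Suppose the risk is always at most $R$. For any $T$, there are $T$ consecutive generations during which, with probability at least $1/2$, no real point arrives. Conditioned on this event, they form an unmixed recursion from a random first model, with risks at most $2R$. Our lower-bound proofs never use how $P_1$ is produced. Theorems 1 and 3 thus give a contradiction as $T\to\infty$.

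For the cube learner, the first sample is either a fresh real point or a point of the current cube. The law of $P_t$ is therefore the same for all $t\ge1$. □

## 5 Conclusion

For general learners in fixed dimension, the forward-KL law of recursive maximum likelihood improves to $(1+o(1))(\log T)/n$ and no further. The reverse KL improves beyond this at long horizons, by an amount determined by the covariance class.

Three limitations remain. The constructions are information-theoretic: they use exact real arithmetic, most know the horizon, and the two directions are optimized by different learners. The reverse laws separate only when $T$ is exponential in $n$. Finally, we have not determined the dependence of the constants on $d$, or the leading reverse constant for unrestricted covariance.

## Appendix A: Full Proofs

### A.1 Three Lemmas

Write $\omega(P,Q)=\int\min(dP,dQ)$ and $\mathrm{BC}(P,Q)=\int\sqrt{dP\,dQ}$. We use the standard facts
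$$\omega(P^n,Q^n)\ge\omega(P,Q)^n,\qquad \omega(P^n,Q^n)\ge\tfrac12\mathrm{BC}(P,Q)^{2n},$$
$$D(Q\|P)+D(Q\|P')\ge-2\log\mathrm{BC}(P,P'),\tag{1}$$
$$D(Q\|P)\ge Q(A)\log\frac1{P(A)}-\log2.\tag{2}$$
Taking $P'=Q$ in (1) gives $\mathrm{BC}\ge e^{-D/2}$ for either direction of $D$.

**Lemma 1 (A frozen generation).** *Fix a learner, a set $\Theta$ of $M$ true laws, a generation $S$, and a nonempty $J\subset\{1,\dots,S-1\}$. Let $\phi$ be a measurable vector-valued function of a model, with Euclidean norm $|\phi|\le B$. There are $t\in J$ and functions $h$ and $v\ge0$ of a model such that, for all $\theta\in\Theta$ and all models $Q,Q'$,*
$$h(P_t)=\mathbb E_\theta[\phi(P_S)\mid P_t],\qquad \mathbb E_\theta\,v(P_t)\le MB^2/|J|,$$
$$\omega(Q^n,Q'^n)\,|h(Q)-h(Q')|^2\le2v(Q)+2v(Q').\tag{3}$$
*Each $h(Q)$, which we call the* label *of $Q$, is an average of values of $\phi$.*

*Proof.* Let $g_t(x)$ be the expectation of $\phi(P_S)$ when the recursion is run from $X^{(t)}=x$. Put
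$$h_t(Q)=\int g_t\,dQ^n,\qquad v_t(Q)=\int|g_t-h_t(Q)|^2\,dQ^n.$$
None of these depends on $\theta$. Under each $\theta$, the variables $g_t(X^{(t)})-h_t(P_t)$ are distinct increments of the Doob martingale of $\phi(P_S)$. Hence $\sum_t\mathbb E_\theta v_t(P_t)\le B^2$. Sum over $\theta$ and take the best $t\in J$.

For (3), integrate $|h(Q)-h(Q')|^2\le2|g_t-h(Q)|^2+2|g_t-h(Q')|^2$ against $\min(dQ^n,dQ'^n)$. □

**Lemma 2 (Territories).** *In Lemma 1, let $(Q_\theta)_{\theta\in\Theta}$ be models with densities and with $v(Q_\theta)\le V$. Let $0<\delta<1$. There are partitions of $\Theta$ into clusters $\Gamma$, and of $\mathbb R^d$ into Borel sets $A_\Gamma$, such that for $\theta,\theta'\in\Gamma$,*
$$Q_\theta(A_\Gamma)\ge1-\delta,\qquad|h(Q_\theta)-h(Q_{\theta'})|\le2M\sqrt V\,(M/\delta)^{n/2}.$$

*Proof.* Join $\theta$ and $\theta'$ when $\omega(Q_\theta,Q_{\theta'})\ge\delta/M$, and take connected components. Applying (3) along a path gives the second claim. Assign each $x$ to the cluster of the first $\theta$ maximizing the density $q_\theta(x)$. For $\theta\in\Gamma$, outside $A_\Gamma$ we have $q_\theta\le\sum_{\theta'\notin\Gamma}\min(q_\theta,q_{\theta'})$. This integrates to at most $\delta$. □

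**Lemma 3 (Distinguishable neighbours).** *Let $\mathcal L(P,Q)$ be either direction of KL. Suppose a learner has risk at most $R>0$ on $\mathcal G_{\rm known}$. For $0<\varepsilon\le1$ and $\lambda\ge1$, there are $P,P'\in\mathcal G_{\rm known}$ with means $\sqrt R/\lambda$ apart, and models $Q,Q'$, such that*
$$\mathcal L(P,Q),\ \mathcal L(P',Q')\le(1+\varepsilon)R,\qquad\omega(Q^n,Q'^n)\le\lambda^4e^{C_\varepsilon(1+R)}/T.$$

*Proof.* Set $y=16R/\varepsilon$, $\ell=\lceil16\lambda/\sqrt\varepsilon\rceil$ and $M=\lceil8\ell(1+e^y)\rceil$. For $1\le j\le M$, let $G_j=\mathcal N(j\sqrt R\,e_1/\lambda,I)$ and $\phi_j(Q)=\mathbf 1\{\mathcal L(G_j,Q)\le y\}$.

Suppose $m\ge1$ indices have $\phi_j(Q)=1$. Let $f\le2\ell/m$ be the fraction of their ordered pairs with $|j-k|<\ell$. Each of these indices has $\mathrm{BC}(G_j,Q)\ge e^{-y/2}$, so Cauchy–Schwarz gives
$$e^{-y}\le\frac1{m^2}\sum_{j,k}\mathrm{BC}(G_j,G_k)=\frac1{m^2}\sum_{j,k}e^{-(j-k)^2R/(8\lambda^2)}\le f+(1-f)e^{-2y}.$$
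Thus $f\ge1/(1+e^y)$, and $m\le M/4$.

Apply Lemma 1 with $S=T$, $J=\{1,\dots,T-1\}$ and $B^2=M$. Put $V=8M^2/(\varepsilon(T-1))$, and write $h_j$ for the $j$th coordinate of $h$. Under $G_j$ we have $\mathbb E[1-h_j(P_t)]\le\varepsilon/16$. By Markov's inequality, the events
$$\mathcal L(G_j,P_t)>(1+\varepsilon)R,\qquad h_j(P_t)<\tfrac12,\qquad v(P_t)>V$$
have probabilities at most $1-\varepsilon/2$, $\varepsilon/8$ and $\varepsilon/8$. Choose a model $Q_j$ avoiding all three.

Since $\sum_jh_j(Q_1)\le M/4$, some $j$ has $|h(Q_1)-h(Q_j)|\ge1/4$. Some consecutive pair therefore has labels at least $1/(4M)$ apart. By (3), its corpora overlap by at most $64M^2V$. □

### A.2 Proof of Theorem 1

**Upper bound.** Fix a Borel bijection $z$ from $\mathcal G_{\rm full}$ onto a Lebesgue-null Cantor set in $\mathbb R^d$. If the corpus contains a point $z(G)$, recover $G$. Otherwise let $G$ be the Gaussian maximum-likelihood fit. Output
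$$e^{-\rho}G+(1-e^{-\rho})\,\delta_{z(G)}.$$
Its forward KL is at most $\rho+D(P_0\|G)$. A corpus misses the atom with probability $1/T$, and is then i.i.d. from $G$. So at generation $t$, $G$ is distributed as the $k$th maximum-likelihood iterate $\mathcal N(\mu_k,\Sigma_k)$, for an independent $k\sim1+\mathrm{Bin}(t-1,1/T)$.

For fixed $k$, let
$$a_k=\mathbb E\operatorname{tr}\big[\Sigma_k^{-1}\big(\Sigma_0+(\mu_k-\mu_0)(\mu_k-\mu_0)^\top\big)\big],\qquad\gamma=\frac n{n-d-2}.$$
The inverse-Wishart mean and the independence of the sample mean and covariance give $a_{k+1}=\gamma(a_k+d/n)$. Hence $a_k-d=(d+\frac d{d+2})(\gamma^k-1)$. By Jensen's inequality, $\mathbb E\log\det\Sigma_k\le\log\det\Sigma_0$. The $k$th iterate therefore has risk at most $\frac{d+1}2(\gamma^k-1)$. Finally, $\mathbb E\gamma^k\le\gamma e^{\gamma-1}\le1+C/n$.

**Lower bound.** Here $C$ is absolute, and we may assume $\varepsilon$ is small. Let the risk be at most $R>0$, and put $\tau=(1+R)/\varepsilon^2$. Take $P,P',Q,Q'$ from Lemma 3 with $\lambda=\tau^2$, so that the means are $s=\sqrt R/\tau^2$ apart. Let $p,p',q,q'$ be the densities of the absolutely continuous parts.

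*Step 1: Truncation.* Let $a=\log(p/q)$, let $f$ be $a$ clipped to $[-1/\varepsilon,\tau]$, and let $\psi=a-1+e^{-a}$. Then $\mathbb E_P\psi\le\mathbb E_Pa\le(1+\varepsilon)R$. We have $\psi\ge a^2/2$ for $a\le0$ and $\psi\ge a^2/(2+a)$ for $a\ge0$. These give
$$\mathbf 1\{a>\tau\}\le2\psi/\tau,\qquad f\le a+2\varepsilon\psi,\qquad f^2\le2\tau\psi.$$
Consequently
$$P(a>\tau)\le CR/\tau,\qquad\mathbb E_Pf\le(1+C\varepsilon)R,\qquad\mathbb E_Pf^2\le C\tau R.\tag{4}$$
The same bounds hold under $P'$ for $a'=\log(p'/q')$ and its clipped version $f'$.

*Step 2: Change of measure.* Since $\|\sqrt p-\sqrt{p'}\|_2\le s$, every bounded $g$ satisfies
$$\|g\|_{L^2(P)}\le\|g\|_{L^2(P')}+s\|g\|_\infty,\qquad|\mathbb E_Pg-\mathbb E_{P'}g|\le s\big(\|g\|_{L^2(P)}+\|g\|_{L^2(P')}\big).$$
So (4) also holds for $a',f'$ under $P$. Moreover $\beta=\log(p/p')$ has law $\mathcal N(s^2/2,s^2)$ under $P$.

*Step 3: Overlap.* Let $E=\{a\le\tau,\ a'\le\tau\}$. Then $P(E^c)\le C\varepsilon^2\min(R,1)$. We have $f,f'\ge-1/\varepsilon$, and $\mathbb E_P[|\beta|\mathbf 1_{E^c}]\le C\varepsilon R$ by Cauchy–Schwarz. Under $P(\cdot\mid E)$, both $f$ and $f'+\beta$ therefore have mean at most $(1+C\varepsilon)R$ and second moment at most $C\tau R$.

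On $E$ we have $q\ge pe^{-f}$ and $q'\ge pe^{-f'-\beta}$. Chebyshev's inequality for the two sums over $n$ conditioned samples yields
$$\omega(Q^n,Q'^n)\ge\tfrac12P(E)^n\exp\big(-(1+C\varepsilon)nR-C\sqrt{n\tau R}\big).$$
Use $\sqrt{n\tau R}\le\varepsilon nR+\tau/\varepsilon$ and compare with Lemma 3:
$$\log T\le(1+C\varepsilon)nR+C_\varepsilon(1+R).$$
Rescaling $\varepsilon$ completes the proof. □

### A.3 Proof of Theorem 2

**Part 1.** The cube learner never leaves its first cube. With $Z$ standard normal, its risk is at most $\frac d2[\log2\pi+\mathbb E(|Z|+1)^2]\le3d$. The bound $C\rho$ follows from Part 2.

Conversely, suppose the risk is at most $R\le1/14$, and use Lemma 3 with $\varepsilon=\lambda=1$. The Hellinger triangle inequality gives $1-\mathrm{BC}(Q,Q')\le3(R+R/8+R)\le7R$. So $\omega(Q^n,Q'^n)\ge\frac12e^{-28nR}$, and $\log T\le28nR+C$.

**Part 2.** *Step 1: A metric.* For a Gaussian $G$, let $\Psi(G)$ be the second-moment matrix of $(1,X)$. Let $\operatorname{dist}(G,G')$ be the least $y$ with $e^{-y}\Psi(G)\preceq\Psi(G')\preceq e^y\Psi(G)$. This is the Thompson metric. It is affine invariant and has compact balls. If $\lambda_i$ are the eigenvalues of $\Psi(P_0)^{-1}\Psi(G)$, then
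$$D(G\|P_0)=\tfrac12\sum_i(\lambda_i-1-\log\lambda_i).\tag{5}$$

The distance $\Delta$ from $G$ to its maximum-likelihood refit has a law independent of $G$, and
$$\Pr(\Delta\ge y)\le Ce^{-cn\min(y,y^2)}.\tag{6}$$
To see this, take $G$ standard and let $\hat\Psi$ be the empirical matrix. For $y\le1$, apply Bernstein's inequality to its entries. For large $y$, use $\Delta\le d\log\operatorname{tr}\hat\Psi+\log^+(1/\det\hat\Psi)$. Here $\operatorname{tr}\hat\Psi\sim1+\chi^2_{nd}/n$, and $\det\hat\Psi\sim\prod_{i\le d}(\chi^2_{n-i}/n)$ with independent factors. Their moments of order $n/8$ and $-n/8$, respectively, are at most $C^n$, so Markov's inequality applies. Monotonicity covers the intermediate range.

*Step 2: The learner.* Put $r=A(\rho+\sqrt\rho)$ for a large constant $A$, and fix a maximal $r$-separated set of Gaussians. At generation 1, compute the fit $\mathcal N(m,\hat\Sigma)$ and output the member nearest to $G'=\mathcal N(m,e^{-r}\hat\Sigma)$. Afterwards, output the member nearest to the fit.

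Let $\eta=1+1/r$ and $\zeta=cn\min(1,r/2)$. For large $n_0$ and $A$ we have $\zeta\ge4\eta$ and $\zeta r\ge cA\log T$. By (6),
$$\mathbb E[e^{2\eta\Delta};\,\Delta\ge r/2]\le Ce^{-\zeta r/4}\le1/T.$$
Step $t\ge1$ moves the model by at most $2\Delta_t\mathbf 1\{\Delta_t\ge r/2\}$. The sum $\Xi$ of these i.i.d. bounds is independent of the first corpus, and $\mathbb Ee^{\eta\Xi}\le e$. Also $\operatorname{dist}(P_t,P_0)\le Y:=\Delta_0+2r+\Xi$.

*Step 3: The risk.* If $r\le1$, then (5) is at most $CY^2e^Y\le Cr^2e^{\eta Y}$. Its expectation is at most $Cr^2\le C\rho$.

If $r>1$, then $r\le C\rho$, and the logarithmic terms of (5) contribute at most $C\,\mathbb EY\le Cr$. For the remaining terms, use coordinates in which $P_0$ is standard. Testing $\Psi(P_1)\preceq e^r\Psi(G')$ on affine functions vanishing at $m$ gives $\mathbb E_{P_1}(X-m)(X-m)^\top\preceq\hat\Sigma$. Hence $\operatorname{tr}\Psi(P_t)\le e^\Xi(1+2|m|^2+2\operatorname{tr}\hat\Sigma)$, which has expectation at most $C$.

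**Part 3.** By Part 1 we may assume $\rho$ is large. Let $N=\lfloor e^{\rho/20}\rfloor$, $\sigma=N^{-3/2}$ and $M=N^2$. For $\theta=(s,m)\in\{1/N,\dots,1\}^2$, let $G_\theta$ be the law with $X_2=sX_1+m+\sigma Z$, where $Z$ and the other coordinates are independent standard normals. For $\theta\ne\theta'$,
$$\mathrm{BC}(G_\theta,G_{\theta'})=\mathbb E\exp\Big(-\frac{((s-s')X_1+m-m')^2}{8\sigma^2}\Big)\le2\sigma N=2N^{-1/2}.$$
Put $y=\frac12\log N-1$ and $\phi_\theta(Q)=\mathbf 1\{D(Q\|G_\theta)\le y\}$. By (1), $\sum_\theta\phi_\theta\le1$.

Suppose the risk is at most $y/12$. Lemma 1 with $S=T$ and Markov's inequality provide models with
$$D(Q_\theta\|G_\theta)\le y/3,\qquad h_\theta(Q_\theta)\ge2/3,\qquad v(Q_\theta)\le4M/(T-1),$$
since each condition fails with probability at most $1/4$. Their labels are pairwise at least $1/3$ apart. In Lemma 2 with $\delta=1/2$, labels within a cluster differ by at most $CT^{-1/4}$. Every cluster is therefore a singleton.

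Each $G_\theta$ is bounded by $C\nu/\sigma$, where $\nu=\mathcal N(0,4I)$. Some territory has $\nu(A_\theta)\le N^{-2}$, and so $G_\theta(A_\theta)\le CN^{-1/2}$. Now (2) gives $y/3\ge y/2-C$, which is false for large $\rho$. The risk thus exceeds $y/12\ge c\rho$. □

### A.4 Proof of Theorem 3: The Construction

The minimax risk is nonnegative and nondecreasing in $T$. Both halves of the theorem therefore need proof only for large $\rho$.

Let $b$ be the least prime with $b\ge d$. The digit of $x\in\mathbb R$ at position $j\in\mathbb Z$ is $\lfloor x/b^j\rfloor\bmod b$. For $k\in\mathbb Z^d$, a *$k$-cell* is a box $\prod_i[m_ib^{k_i},(m_i+1)b^{k_i})$ with $m\in\mathbb Z^d$. Set
$$L=\lfloor\tfrac12\log_b\rho\rfloor,\qquad u=(d-1)L,\qquad W=L\lceil12\rho/L\rceil.$$
A *type* is an element $\kappa$ of $(L\mathbb Z)^{d-1}\times\mathbb Z$. Its *window* consists of the types within sup-distance $W$, and has size
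$$N=(2W/L+1)^{d-1}(2W+1)\asymp\rho^d/(\log\rho)^{d-1}.$$
Reduce the first $d-1$ coordinates modulo $2W+L$ and the last modulo $2W+1$. This gives a periodic colouring $\iota(\kappa)\in\{1,\dots,N\}$ that is bijective on every window. We construct a learner with risk at most $\log N+C$.

**Step 1: Nets.** We use shifts of the polynomial nets of Faure (1982); see also Rosenbloom & Tsfasman (1997). Given $\kappa$ and $x\in\mathbb R^d$, the Chinese remainder theorem gives a unique polynomial over $\mathbb F_b$ of degree below $du$ with the following property. For each $i\le d$, its first $u$ Taylor coefficients at the point $i$ are the digits of $x_i$ at positions $\kappa_i+u-1,\dots,\kappa_i$, in that order.

Given $z_1,\dots,z_N\in\mathbb F_b^u$, let $F_\kappa$ be the set of $x$ whose polynomial has coefficient vector $z_{\iota(\kappa)}$ in degrees $(d-1)u,\dots,du-1$. It is a union of $\kappa$-cells. We need two properties.

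- **(N1)** If $a\in\mathbb Z_{\ge0}^d$ and $\sum_i a_i=u$, every $(\kappa+a)$-cell contains exactly one $\kappa$-cell of $F_\kappa$.
- **(N2)** For a suitable choice of $z$, no point lies in more than $2Nb^{-u}$ of the sets $F_{\kappa'}$ from any one window.

For $d=1$ we have $u=0$ and $F_\kappa=\mathbb R$, and both are trivial. Let $d\ge2$.

For (N1), the large cell prescribes the first $u-a_i$ Taylor coefficients at each $i$. These $(d-1)u$ conditions determine the $(d-1)u$ free coefficients uniquely.

For (N2), choose the $z_j$ independently and uniformly. For a fixed point and window the count is $\mathrm{Bin}(N,b^{-u})$. It exceeds twice its mean with probability at most $\exp(-Nb^{-u}/3)$, and $Nb^{-u}\ge c\rho^{3/2}/(\log\rho)^{d-1}$. The bad event is determined by the colour of the window's centre and by $d(2W+u)$ digits, read relative to that centre. There are thus only $e^{O(\rho)}$ distinct bad events, and a union bound applies.

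**Step 2: Disjoint supports.** Let $w$ be the least integer with $b^w\ge4Nb^{-u}$, and put $p=b^{-w}$. Let $B_\kappa$ be the set where the digits of $x_1$ vanish at the $w$ positions
$$\kappa_1-(2W+w+1)\,\iota(\kappa)-j,\qquad0\le j<w.$$
For distinct types in the window of $\kappa$, these position sets are disjoint and lie below $\kappa_1-W$. Define
$$E_\kappa=(F_\kappa\cap B_\kappa)\setminus\bigcup_{\kappa'}(F_{\kappa'}\cap B_{\kappa'}),$$
where $\kappa'\ne\kappa$ runs over the window of $\kappa$. Then $E_\kappa\cap E_{\kappa'}=\emptyset$ whenever $0<|\kappa-\kappa'|_\infty\le W$.

Let $x$ be uniform in a $\kappa$-cell $I\subset F_\kappa$. Condition on all digits except those of $x_1$ below position $\kappa_1-W$. This fixes membership in every $F_{\kappa'}$ of the window. The events $B_{\kappa'}$ remain independent, each of probability $p$. By (N2),
$$|I\cap E_\kappa|/|I|\ge p-2Nb^{-u}p^2\ge p/2.$$
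Let $Q_I$ be uniform on $I\cap E_\kappa$. For $P_0=\mathcal N(\mu,\operatorname{diag}\sigma_i^2)$, put $Y(I)=\sum_i\sup_{x\in I}(x_i-\mu_i)^2/\sigma_i^2$. Then
$$D(Q_I\|P_0)\le\log\frac2p-\log\frac{|I|}{\prod_i\sigma_i}+\frac{Y(I)}2+C.\tag{7}$$

**Step 3: The learner.** Given a list of points with first point $x$, let $k_i$ be the ceiling of the base-$b$ logarithm of the range of coordinate $i$. To *encode* the list, put $\kappa_i=L\lfloor k_i/L\rfloor$ for $i<d$, and choose $\kappa_d$ so that $\sum_i(k_i-\kappa_i)=u$. Then $k-\kappa\ge0$. By (N1), the $k$-cell of $x$ contains a $\kappa$-cell $I\subset F_\kappa$. Output $Q_I$.

At generation 1, encode the first two samples. Their distance in coordinate $i$ is distributed as $\sqrt2\sigma_i|Z|$, so the first cell satisfies
$$\mathbb EY(I_1)\le C,\qquad\mathbb E\log\frac{|I_1|}{\prod_i\sigma_i}\ge-u\log b-C.\tag{8}$$

At later generations, compute $k$ from the whole corpus. At most one type $\kappa'\in k+[0,W]^d$ has $x\in E_{\kappa'}$. If there is one, output $Q_{I'}$ for the $\kappa'$-cell $I'$ containing $x$. Otherwise encode the corpus.

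**Step 4: Errors.** Suppose the current model is $Q_I$, of type $\kappa$. Then $k\le\kappa$. Put $\Delta=\max_i(\kappa_i-k_i)$. If $\Delta\le W$, the learner returns $Q_I$ exactly.

If $\Delta\ge j$, then in some coordinate $i$ all the other samples lie within $b^{\kappa_i-j}$ of the first. For large $\rho$ we have $4/p\le b^{W/6}$, and for $n\ge4$ we have $\frac56(n-1)\ge2+\frac n8$. So for $j\ge W$,
$$\Pr(\Delta\ge j)\le d\,(4b^{-j}/p)^{n-1}\le d\,b^{-2j}b^{-Wn/8}\le d\,b^{-2j}/T.$$

After an error, the new cell $I'$ lies in a cell that contains $x$ and has sides at most $b^{\kappa_i+W}$. Hence $Y(I')\le9b^{2W}Y(I)$. Also $|I'|\ge b^{-u-d\Delta}|I|$. It follows that
$$\mathbb EY(I_{t+1})\le(1+9d/T)\,\mathbb EY(I_t),\qquad\mathbb E\log|I_{t+1}|\ge\mathbb E\log|I_t|-C/T.$$
Thus (8) holds for every $t\le T$ with a larger $C$. By (7), the risk is at most $\log(b^u/p)+C\le\log N+C$. □

### A.5 Proof of Theorem 3: The Lower Bound

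Let a learner have risk $R$. We may assume $R\le d\log\rho$.

**Step 1: A prior.** Put $K=\lfloor\rho/(20d)\rfloor$. Let $\Theta$ consist of the dyadic boxes $\theta=\prod_i[\mu_i,\mu_i+\sigma_i)\subset[0,1)^d$ with $\sigma_i=2^{-k_i}$ and $k\in\{1,\dots,K\}^d$. There are $M\le e^{\rho/20}$ of them. Writing $|\theta|$ for volume, $\pi(\theta)=|\theta|/K^d$ is a probability distribution.

Let $G_\theta=\mathcal N(\mu,\operatorname{diag}\sigma_i^2)$, and let $\tilde G_\theta$ have the same mean and twice the covariance. Write $\|x\|_\theta^2=\sum_ix_i^2/\sigma_i^2$ and $H_\theta(Q)=\mathbb E_Q\|X-\mu\|_\theta^2$. Then
$$D(Q\|G_\theta)=D(Q\|\tilde G_\theta)+\tfrac14H_\theta(Q)-\tfrac d2\log2.\tag{9}$$
In particular, $\mathbb E_\theta H_\theta(P_t)\le C\log\rho$. Among the $T$ averages $\sum_\theta\pi(\theta)\mathbb E_\theta H_\theta(P_t)$, at least $T/(C\log\rho)$ therefore lie in one unit interval. Let $S$ be the last of these generations and $J$ the set of the others.

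**Step 2: One model per box.** Let $\phi(Q)$ list the coordinate means of $Q$, clipped to $[0,1]$, and the values $-\log_2(\text{standard deviation})$, clipped to $[0,K]$. Set $\phi=0$ when these are undefined.

If a standard deviation of $Q$ is $r\sigma_i$, the maximum-entropy property of the Gaussian gives
$$D(Q\|G_\theta)\ge\tfrac12(r^2-1)-\log r\ge|\log r|-\tfrac12.$$
So the scale part of $\phi(Q)$ is within sup-distance $2D(Q\|G_\theta)+1$ of $k$.

Apply Lemma 1, and write $h=(m,\ell)$ for the mean and scale parts of the label. Since $M\le T^{1/20}$ and $K\le\log T$, we have $\mathbb E_\theta v(P_t)\le T^{-1/2}$. Define
$$U_\theta(Q)=D(Q\|\tilde G_\theta)+\tfrac14\|m(Q)-\mu\|_\theta^2+\frac{|\ell(Q)-k|_\infty}{\log\rho}+\sqrt T\,v(Q).$$
Conditional Jensen and (9) give
$$\mathbb E_\theta U_\theta(P_t)\le R+\tfrac14\big(\mathbb E_\theta H_\theta(P_S)-\mathbb E_\theta H_\theta(P_t)\big)+C.$$
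Choose $Q_\theta$ with $U_\theta(Q_\theta)\le\mathbb E_\theta U_\theta(P_t)$. By the choice of $S$ and $J$,
$$\sum_\theta\pi(\theta)U_\theta(Q_\theta)\le R+C,\qquad\max_\theta U_\theta(Q_\theta)\le C\log\rho.\tag{10}$$

**Step 3: Territories.** Apply Lemma 2 with $V=CT^{-1/2}\log\rho$ and $\delta=1/\rho$. Since $M\rho\le e^{\rho/10}$, labels within a cluster differ by at most
$$C\,T^{1/20-1/4+1/20}\sqrt{\log\rho}\le2^{-K}.$$
Let $(m_\Gamma,\ell_\Gamma)$ be the label of one member of $\Gamma$.

Let $\nu=\mathcal N(0,I)$. Since $\sigma_i\le1/2$ and $\mu\in[0,1]^d$, we have $\tilde G_\theta\le2^d\nu/|\theta|$. By (2) and (10), for $\theta\in\Gamma$,
$$\log\frac{|\theta|}{2^d\nu(A_\Gamma)}\le\frac{D(Q_\theta\|\tilde G_\theta)+\log2}{1-1/\rho}\le D(Q_\theta\|\tilde G_\theta)+C.$$

Define the offset $z(\theta)\in\mathbb Z^d$ by $z_i=\mu_i/\sigma_i-\lfloor m_{\Gamma,i}/\sigma_i\rfloor$. Then
$$|z|\le\|m(Q_\theta)-\mu\|_\theta+1+\sqrt d\le\tfrac14\|m(Q_\theta)-\mu\|_\theta^2+C.$$
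Consequently
$$Y(\theta):=\log\frac{|\theta|}{\nu(A_\Gamma)}+|z(\theta)|+\frac{\max_{i<d}|k_i-\ell_{\Gamma,i}|}{\log\rho}\le U_\theta(Q_\theta)+C,\tag{11}$$
where the maximum is $0$ if $d=1$.

**Step 4: Counting volume.** Within a cluster, a box is determined by $(z,k)$. Fix $\Gamma$, $z$ and $k_1,\dots,k_{d-1}$. As $k_d$ varies, the volumes are distinct powers of two. The boxes among these with $Y\le y$ therefore have total volume at most
$$2e^y\,\nu(A_\Gamma)\exp\Big(-|z|-\frac{\max_{i<d}|k_i-\ell_{\Gamma,i}|}{\log\rho}\Big).$$
Summing over $z$ contributes a constant factor. Summing over $k_1,\dots,k_{d-1}$ contributes $C(\log\rho)^{d-1}$. Finally, $\sum_\Gamma\nu(A_\Gamma)=1$. Hence, for every real $y$,
$$\pi(Y\le y)\le e^{y-y_0},\qquad y_0=\log\frac{K^d}{C(\log\rho)^{d-1}}.$$
Integrating this tail gives $\mathbb E_\pi Y\ge y_0-1$. Together with (10) and (11),
$$R\ge d\log\rho-(d-1)\log\log\rho-C.\qquad\square$$
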